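# BISECTION IN ANY DIMENSION FOR THE NONLINEAR COMPLEMENTARITY PROBLEM WITH AN M-FUNCTION BOUNDED BELOW BY AN M-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the finite-dimensional nonlinear complementarity problem with a continuous M-function whose increments are bounded below by a known M-matrix. We show that it can be solved by bisection. One evaluation of the function and two linear obstacle problems halve the weighted max-norm width of a box containing the solution, whatever the dimension and the conditioning. If the increments are also bounded above by a known M-matrix, the evaluation can be replaced by one sweep of the multiplicative Schwarz algorithm of Jiang and Zeng, and their contraction factor $\gamma$ becomes $\gamma/2$. Both factors are optimal in the worst case among deterministic algorithms. If either the off-diagonal sign condition or the lower M-matrix is dropped, no algorithm improves on the factor $\gamma$ uniformly in the dimension. The linear problems of the first method can be solved accurately enough with expected work that is almost linear in the number of nonzero entries of the lower matrix, and polylogarithmic in its conditioning and in the accuracy.

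2020 *Mathematics subject classification*: primary 90C33; secondary 65H10, 65N55, 65Y20.

*Keywords and phrases*: M-function, nonlinear complementarity problem, bisection, multiplicative Schwarz algorithm, monotone convergence, weighted max-norm, optimal algorithm.

## 1. Introduction

We first fix the terminology (see [3, 17]). Inequalities, absolute values, maxima and minima of vectors and matrices are componentwise. We write $y_+=\max(y,0)$, and $\mathbf 1$ is the vector of ones. Throughout, $\phi\in\mathbb R^n$ and $K=\{x\in\mathbb R^n\mid x\ge\phi\}$.

**DEFINITION 1.1.** A *Z-matrix* is a square matrix with no positive entry off the diagonal. An *M-matrix* is an invertible Z-matrix $B$ with $B^{-1}\ge0$. Equivalently, it is a Z-matrix such that $Bw>0$ for some $w>0$.

**DEFINITION 1.2.** A mapping $F:K\to\mathbb R^n$ is *off-diagonally antitone* if $F_i(y)\le F_i(z)$ whenever $y\ge z$ and $y_i=z_i$. It is an *M-function* if, in addition, $F(y)\ge F(z)$ implies $y\ge z$.

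For a continuous M-function $F$, the nonlinear complementarity problem asks for $x^*$ such that

$$x^*\ge\phi,\qquad F(x^*)\ge0,\qquad (x^*-\phi)^TF(x^*)=0. \tag{1.1}$$

Jiang and Zeng [11] studied a multiplicative Schwarz algorithm for (1.1). Their error estimate assumes that there are M-matrices $\dot A$ and $A$ such that, for all $y\ge z$ in $K$,

$$F(y)-F(z)\ge\dot A(y-z), \tag{1.2}$$

$$F(y)-F(z)\le A(y-z). \tag{1.3}$$

Condition (1.2) holds for discrete semilinear obstacle problems, where $F(x)=\dot Ax+(f_i(x_i))_i$ with continuous nondecreasing $f_i$. It also allows nonlinear coupling of the unknowns. An example is the Isaacs operator

$$F_i(x)=\min_\alpha\max_\beta\,(A^{\alpha\beta}x-b^{\alpha\beta})_i$$

formed from finitely many Z-matrices $A^{\alpha\beta}\ge\dot A$. In general $F$ is not smooth, convex or a gradient, and we use it only through its values.

It is proved in [11] that each Schwarz sweep reduces the error by a factor $\gamma<1$ in a weighted max-norm. Related estimates for linear equations and obstacle problems are given in [2, 20, 21]. The factor depends on the matrices and on the decomposition. For the five-point Laplacian on the unit square, with mesh size $h$ and one-point subdomains in the natural order, it is at least $\cos^2\pi h$. The estimate then calls for order $h^{-2}$ nonlinear sweeps per digit. We ask how many evaluations of $F$, or sweeps, are really needed when the matrices in (1.2) and (1.3) are known.

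We show that less than four per decimal digit are enough, asymptotically, for every such problem.

1. Under (1.2), one evaluation of $F$ and two linear two-sided obstacle problems with the matrix $\dot A$ halve the weighted width of a box containing $x^*$. Under (1.2) and (1.3), one Schwarz sweep and two linear obstacle problems reduce it by the factor $\gamma/2$ (Theorem 4.2). The lower and upper bounds converge monotonically.

2. No deterministic algorithm has a better worst-case factor than $1/2$ or $\gamma/2$, respectively (Theorem 5.1).

3. The gain requires both the sign condition in Definition 1.2 and the lower M-matrix. Without either one, the factor $\gamma$ of the plain iteration is optimal in high dimension, even among randomized algorithms (Theorem 5.2). Theorem 5.3 determines, up to one logarithm, the cost of replacing the lower M-matrix by a Z-matrix.

4. These counts leave out the linear obstacle problems, which are global. For the first algorithm we bound their cost as well. Under (1.2), the error bound is reduced by a factor $\varepsilon$ with $\lceil\log_2(1/\varepsilon)\rceil+1$ evaluations of $F$ and almost linear additional expected work (Theorem 6.3). The matrix $\dot A$ need not be symmetric.

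The closest earlier methods are the interval Newton methods (see [12, 14]). Like ours, they evaluate the function at the centre of a box and use bounds on its slopes to obtain a smaller box. Intersecting with the current box inside the linear solution process is a feature of the method of Hansen and Sengupta [10]. Convergence of interval iterations under M-matrix hypotheses is classical [14, Ch. 5], as is the halving of the width when $n=1$. We do not know of an earlier contraction factor for the width that is independent of both the dimension and the matrix.

Optimal algorithms for scalar contractions were found by Sikorski and Woźniakowski [18]. For general max-norm contractions, Chen, Li and Yannakakis [6] use a number of evaluations that is polynomial in $n$ and $\log(1/\varepsilon)$. Extrapolation of Schwarz splittings for linear complementarity problems is studied in [9], and sharp energy estimates for subspace corrections with an objective function are given in [16]. The fast algorithms of Chen, Peng and Wang [5] and of Vladu [19] treat affine $F$ with a symmetric matrix.

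We shall use three elementary facts.

**LEMMA 1.3.** *Let $B$ be a Z-matrix, and let $w>0$ satisfy $Bw>0$. If $t=\max_j e_j/w_j$ is positive and is attained at $i$, then $(Be)_i>0$.*

PROOF. We have $e\le tw$, with equality in component $i$. Hence $(Be)_i\ge t(Bw)_i>0$. □

**LEMMA 1.4.** *Let $F$ be off-diagonally antitone and satisfy (1.2). If $y,z\in K$ and $y_i>z_i$, then*

$$F_i(y)-F_i(z)\ge(\dot A(y-z)_+)_i. \tag{1.4}$$

*Moreover, $F$ is an M-function and (1.1) has at most one solution.*

PROOF. The vector $\max(y,z)=z+(y-z)_+$ dominates $y$ and agrees with it in component $i$. So $F_i(y)\ge F_i(\max(y,z))$, and (1.2) gives (1.4).

Suppose that $(y-z)_+\ne0$. By Lemma 1.3 and (1.4), there is an index $i$ with $y_i>z_i$ and $F_i(y)>F_i(z)$. This is impossible if $F(y)\le F(z)$. It is also impossible if $y$ and $z$ solve (1.1), since then $F_i(y)=0\le F_i(z)$. □

**LEMMA 1.5.** *Let $F$ be continuous and off-diagonally antitone. If $u>\phi$ and $F(u)>0$, then (1.1) has a solution between $\phi$ and $u$.*

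PROOF. By Brouwer's theorem, $x\mapsto\min(u,\max(\phi,x-F(x)))$ has a fixed point $x$ between $\phi$ and $u$. If $x_i=u_i$, then $F_i(x)\le0$, whereas antitonicity gives $F_i(x)\ge F_i(u)>0$. Thus $x<u$ and $x=\max(\phi,x-F(x))$, which is equivalent to (1.1). □

Except in Section 5, we assume that $F$ is a continuous M-function satisfying (1.2). We fix $w>0$ with $\dot Aw>0$. Then $F(\phi+tw)>0$ for every $t>0$ with $F(\phi)+t\dot Aw>0$. So the solution $x^*$ exists and is unique, and one evaluation of $F$ provides a box containing it.

Section 2 describes the algorithms. Sections 3 and 4 establish their monotonicity and their weighted max-norm bounds. Section 5 contains the lower bounds, and Section 6 estimates the total work.

## 2. Bisection algorithms

The weighted max-norm is $\|y\|_w=\max_i|y_i|/w_i$. For a matrix $P\ge0$, the induced norm is the least $\gamma$ with $Pw\le\gamma w$.

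Let $B$ be an M-matrix, $b\in\mathbb R^n$ and $d\ge0$. We denote by $Z_B(b,d)$ the solution $p$ of the linear two-sided obstacle problem

$$0\le p\le d,\qquad (Bp)_i\le b_i\ \text{ if }p_i>0,\qquad (Bp)_i\ge b_i\ \text{ if }p_i<d_i. \tag{2.1}$$

If $\Delta$ is the diagonal part of $B$, then (2.1) is equivalent to

$$p=\min\bigl(d,\ (\Delta^{-1}b+(I-\Delta^{-1}B)p)_+\bigr). \tag{2.2}$$

The right-hand side is a contraction in the max-norm weighted by $B^{-1}\mathbf 1$. Hence $Z_B(b,d)$ is well defined.

Both algorithms start from vectors with $\phi\le\underline x^0\le x^*\le\overline x^0$. At step $k$, the centre and the half-width of the current box are

$$x^k=\tfrac12(\overline x^k+\underline x^k),\qquad d^k=\tfrac12(\overline x^k-\underline x^k).$$

**ALGORITHM BA** (Bisection algorithm). For $k=0,1,\dots$, evaluate $F(x^k)$ and compute

$$p^k=Z_{\dot A}(-F(x^k),d^k),\qquad q^k=Z_{\dot A}(F(x^k),d^k).$$

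Set $\overline x^{k+1}=x^k+p^k$ and $\underline x^{k+1}=x^k-q^k$.

For the second algorithm, assume (1.3) as well. Cover $\{1,\dots,n\}$ by $m$ subdomains, which may overlap in any way. Let $R_i$ be the restriction to the coordinates of the $i$th subdomain, and let $A_i=R_iAR_i^T$. For $x\in K$, put

$$b_i(x)=A_iR_ix-R_iF(x).$$

Let $S_i(x)$ be obtained from $x$ by replacing $R_ix$ with the solution $u$ of

$$u\ge R_i\phi,\qquad A_iu\ge b_i(x),\qquad (u-R_i\phi)^T(A_iu-b_i(x))=0. \tag{2.3}$$

Then $S=S_m\circ\cdots\circ S_1$ is one sweep of the multiplicative Schwarz algorithm of [11]. Define

$$P_i=I-R_i^TA_i^{-1}R_i\dot A,\qquad P=P_m\cdots P_1,\qquad\gamma=\|P\|_w.$$

This is the matrix used in [11, Theorem 4.12]. The next lemma restates the estimates of that paper for an arbitrary ordered pair of points.

**LEMMA 2.1.** *Under (1.2) and (1.3), we have $S(x^*)=x^*$, $P\ge0$, $\gamma<1$ and*

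$$0\le S(y)-S(z)\le P(y-z)\qquad\text{for }y\ge z\text{ in }K. \tag{2.4}$$

PROOF. When $x=x^*$, the vector $R_ix^*$ solves (2.3). So $S(x^*)=x^*$.

Conditions (1.2) and (1.3) imply $\dot A\le A$. Since $A$ is a Z-matrix,

$$A_iR_i-R_i\dot A\ge A_iR_i-R_iA\ge0.$$

Therefore $P_i=(I-R_i^TR_i)+R_i^TA_i^{-1}(A_iR_i-R_i\dot A)\ge0$. For $y\ge z$ we also obtain

$$0\le b_i(y)-b_i(z)\le(A_iR_i-R_i\dot A)(y-z).$$

The solution $u(b)$ of (2.3) with right-hand side $b$ is the least element of $\{u\ge R_i\phi\mid A_iu\ge b\}$ (see [8]). If $b'\ge b$, then $u(b')$ belongs to the set for $b$, and $u(b)+A_i^{-1}(b'-b)$ belongs to the set for $b'$. Thus

$$0\le u(b')-u(b)\le A_i^{-1}(b'-b).$$

It follows that $0\le S_i(y)-S_i(z)\le P_i(y-z)$, and composition gives (2.4).

Finally, $P_iw\le w$ with strict inequality on the $i$th subdomain, and $P_i$ changes no other component. By induction, $P_i\cdots P_1w\le w$ with strict inequality on the first $i$ subdomains. Hence $Pw<w$. □

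In particular, $I-P$ is an M-matrix and $(I-P)w>0$.

**ALGORITHM SBA** (Schwarz bisection algorithm). For $k=0,1,\dots$, perform one sweep $y^k=S(x^k)$ and compute

$$p^k=Z_{I-P}(y^k-x^k,d^k),\qquad q^k=Z_{I-P}(x^k-y^k,d^k).$$

Set $\overline x^{k+1}=\min(\overline x^k,\,y^k+Pp^k)$ and $\underline x^{k+1}=\max(\underline x^k,\,y^k-Pq^k)$.

**REMARK 2.2.** In each algorithm, the two linear problems are independent of each other, and their matrix is the same at every step. Solving them requires no further value of $F$.

## 3. Monotone convergence

We show that the boxes are nested and always contain the solution.

**LEMMA 3.1.** *Let $B$ be an M-matrix and $0\le y\le d$. If $(By)_i\le b_i$ whenever $y_i>0$, then $y\le Z_B(b,d)$.*

PROOF. Put $p=Z_B(b,d)$. If the assertion fails, Lemma 1.3 gives an index $i$ with $y_i>p_i$ and $(B(y-p))_i>0$. But then $y_i>0$ and $p_i<d_i$, so $(By)_i\le b_i\le(Bp)_i$. This is a contradiction. □

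**LEMMA 3.2.** *If $x\in K$ and $|x-x^*|\le d$, then*

$$(x^*-x)_+\le Z_{\dot A}(-F(x),d),\qquad(x-x^*)_+\le Z_{\dot A}(F(x),d).$$

PROOF. If $x_i^*>x_i$, then $x_i^*>\phi_i$ and so $F_i(x^*)=0$. By (1.4),

$$(\dot A(x^*-x)_+)_i\le-F_i(x).$$

If $x_i>x_i^*$, then (1.4) and $F(x^*)\ge0$ give

$$(\dot A(x-x^*)_+)_i\le F_i(x).$$

Both assertions now follow from Lemma 3.1. □

**THEOREM 3.3.** *For algorithm BA under (1.2), and for algorithm SBA under (1.2) and (1.3),*

$$\phi\le\underline x^k\le\underline x^{k+1}\le x^*\le\overline x^{k+1}\le\overline x^k\qquad(k\ge0).$$

PROOF. Suppose that $\phi\le\underline x^k\le x^*\le\overline x^k$. Then $x^k\in K$ and $|x^k-x^*|\le d^k$. For BA, the assertion follows from Lemma 3.2 and $p^k,q^k\le d^k$.

For SBA, comparing $y$ and $z$ with $\max(y,z)$ in (2.4) gives

$$-P(z-y)_+\le S(y)-S(z)\le P(y-z)_+\qquad(y,z\in K). \tag{3.1}$$

Thus $G(x)=x-S(x)$ is continuous. By (2.4), it is off-diagonally antitone and satisfies (1.2) with $I-P$ in place of $\dot A$. Also $G(x^*)=0$. Lemma 3.2, applied to $G$, gives $(x^*-x^k)_+\le p^k$ and $(x^k-x^*)_+\le q^k$. By (3.1),

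$$y^k-Pq^k\le x^*\le y^k+Pp^k.$$

So the new box contains $x^*$. It lies in the old box by construction. □

## 4. Weighted max-norm bound

Each of $p^k$ and $q^k$ can be as large as $d^k$. The main point of the paper is that their sum is no larger than $d^k$ in norm.

**LEMMA 4.1.** *Let $B$ be a Z-matrix with $Bw>0$. For every $b\in\mathbb R^n$ and $d\ge0$,*

$$\|Z_B(b,d)+Z_B(-b,d)\|_w\le\|d\|_w.$$

PROOF. Put $p=Z_B(b,d)$, $q=Z_B(-b,d)$ and $r=\|d\|_w$. Suppose that the maximum of $(p_j+q_j)/w_j$ exceeds $r$, and let it be attained at $i$. Neither $p_i$ nor $q_i$ exceeds $rw_i$, so both are positive. By (2.1),

$$(B(p+q))_i\le b_i-b_i=0.$$

This contradicts Lemma 1.3. □

**THEOREM 4.2.** *Let $F$ be a continuous M-function, and let $\phi\le\underline x^0\le x^*\le\overline x^0$.*

*(a) Under (1.2), algorithm BA satisfies $\|d^{k+1}\|_w\le\frac12\|d^k\|_w$. Consequently*

$$\|x^k-x^*\|_w\le2^{-k}\|d^0\|_w.$$

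*(b) Under (1.2) and (1.3), algorithm SBA satisfies $\|d^{k+1}\|_w\le\frac\gamma2\|d^k\|_w$. Consequently*

$$\|x^k-x^*\|_w\le(\gamma/2)^k\|d^0\|_w.$$

*In both cases $\underline x^k$ increases to $x^*$ and $\overline x^k$ decreases to $x^*$.*

PROOF. For BA we have $2d^{k+1}=p^k+q^k$. For SBA we have $0\le2d^{k+1}\le P(p^k+q^k)$. Apply Lemma 4.1 with $B=\dot A$ and $B=I-P$, respectively. The remaining assertions follow from Theorem 3.3. □

**REMARK 4.3.** Neither algorithm uses $w$. The bounds therefore hold simultaneously for all $w>0$ with $\dot Aw>0$. Part (a) requires no Lipschitz constant for $F$.

## 5. Lower bounds

In this section an algorithm knows the matrices and the initial box. It chooses points of $K$ adaptively, receives the exact values of $F$ there, and may perform any other computation free of charge.

The first result uses a scalar adversary argument in the manner of [18].

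**THEOREM 5.1.** *Let $0<\gamma<1$, $n=1$, $A=1$, $\dot A=1-\gamma$ and $\phi=-1$, so that $P=\gamma$. For every deterministic algorithm using $N$ evaluations, there is a continuous M-function satisfying (1.2) and (1.3), with $x^*\in[-1,1]$, on which the error is at least $(\gamma/2)^N$. Hence neither bound in Theorem 4.2 can be improved over its class of problems by a deterministic algorithm.*

PROOF. Call a finite set $E\subset\mathbb R^2$ *admissible* if

$$0\le v'-v\le\gamma(t'-t)\qquad\text{whenever }(t,v),(t',v')\in E\text{ and }t\le t'.$$

If $E$ is admissible and nonempty, then

$$S_E(s)=\max_{(t,v)\in E}\bigl(v-\gamma(t-s)_+\bigr)$$

is nondecreasing, has Lipschitz constant at most $\gamma$, and interpolates $E$.

We record an answer $F(t)=t-v$ as the point $(t,v)$. We maintain an interval $[l,u]$ such that $E\cup\{(x,x)\}$ is admissible for every $x\in[l,u]$. Initially $E$ is empty and $[l,u]=[-1,1]$.

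Let the next query be $s\le(l+u)/2$; the other case follows by reflection in the origin. Record $(s,y)$, where $y=S_{E\cup\{(u,u)\}}(s)$. Then $E\cup\{(s,y)\}$ is admissible. Take as the new interval

$$[\,u-\gamma(u-l)/2,\ u\,].$$

Let $x$ belong to it, so that $x\ge s$. For $(t,v)\in E$ we have $v-\gamma(t-s)_+\le v-\gamma(t-x)_+\le x$. Also $u-\gamma(u-s)\le x$. Hence $y\le x$. On the other hand,

$$y\ge u-\gamma(u-s)\ge x-\gamma(x-s).$$

So $E\cup\{(s,y),(x,x)\}$ is admissible, as required.

After $N$ queries the interval has length $2(\gamma/2)^N$. For each $x$ in it, the function $F(t)=t-S_{E\cup\{(x,x)\}}(t)$ agrees with all the answers, satisfies (1.2) and (1.3), and has $x^*=x$. One of the two endpoints is at distance at least $(\gamma/2)^N$ from the output.

Here a sweep is $t\mapsto\max(-1,t-F(t))$, so it gives no more information than an evaluation. This proves that Theorem 4.2(b) is optimal. For part (a), note that $F/(1-\gamma)$ satisfies (1.2) with $\dot A=1$, and let $\gamma\to1$. □

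We next remove one hypothesis at a time. The proof hides a chain of random directions, a technique that goes back to Nemirovski [13]. Family (a) below consists of P-contractions in the sense of [15].

**THEOREM 5.2.** *Let $0<\gamma<1$, $N\ge0$ and $0<\delta<1$. There are a dimension $n$, a matrix $P\ge0$ with $P\mathbf 1\le\gamma\mathbf 1$, and two finite families of problems (1.1) with the following properties. In both families $\phi=-\mathbf 1$ and $F(x)=x-S(x)$, where $S:K\to[-1,1]^n$ is a max-norm contraction with factor $\gamma$.*

*(a) In the first family, $|S(y)-S(z)|\le P|y-z|$. Thus (1.2) holds with the M-matrix $I-P$, but $F$ need not be off-diagonally antitone.*

*(b) In the second family, $F$ is an M-function satisfying (1.3) with $A=I$. Inequality (1.2) holds with the Z-matrix $I-2P$, whose row sums may be negative.*

*For either family, every randomized algorithm using $N$ evaluations has, on some member, max-norm error at least $\gamma^N-\delta$ with probability at least $1-\delta$.*

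The iteration $x\mapsto S(x)$ started from $0$ has error at most $\gamma^N$. In (b) it is the algorithm of [11] with one subdomain.

The failure of the lower bound in (b) is relative to the norm in which the error is measured. Every lower matrix valid for the whole family must fail to satisfy $\dot A\mathbf 1>0$ once $\gamma^N-\delta>2^{-N}$, by Theorem 4.2. It may still be an M-matrix for some very unequal weights.

PROOF. Put $\theta=\delta/(N+1)$. Choose an even $\nu$ with $(N+1)^2e^{-\nu\theta^2/4}\le\delta$, and let $n=(N+1)\nu$. Divide a vector $x$ into blocks $x_{[0]},\dots,x_{[N]}$ of length $\nu$. Let $s_j=(v_j,-v_j)$ for $0\le j\le N$, where the $v_j$ are independent and uniformly distributed in $\{-1,1\}^{\nu/2}$.

Take $\chi=0$ in case (a) and $\chi=1$ in case (b). Write $\hat x$ for the projection of $x$ onto $[-1,1]^n$. Define $S(x)_{[0]}=s_0$ and, for $1\le j\le N$,

$$S(x)_{[j]}=\gamma\chi\,\frac{\mathbf 1^T\hat x_{[j-1]}}{\nu}\,\mathbf 1+\gamma\Bigl(\frac{s_{j-1}^T\hat x_{[j-1]}}{\nu}-\theta\Bigr)_+s_j. \tag{5.1}$$

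Let $P$ have the entries $\gamma/\nu$ in the blocks $(j,j-1)$, and zeros elsewhere.

We have $S(y)-S(z)=C(\hat y-\hat z)$, where the only nonzero blocks of $C$ are

$$C_{j,j-1}=\frac\gamma\nu\bigl(\chi\mathbf 1\mathbf 1^T+\lambda_js_js_{j-1}^T\bigr),\qquad0\le\lambda_j\le1.$$

If $\chi=0$, then $|C|\le P$. If $\chi=1$, then $0\le C\le2P$, and $C\mathbf 1\le\gamma\mathbf 1$ because $s_{j-1}^T\mathbf 1=0$. In both cases $S$ is a contraction with factor $\gamma$. Since $S(0)_{[j]}=0$ for $j\ge1$, its values lie in $[-1,1]^n$.

If $\chi=1$, then $S$ is isotone. Moreover, $F(y)\ge F(z)$ implies

$$z-y\le S(z)-S(y)\le\gamma\|(z-y)_+\|_\infty\mathbf 1,$$

and hence $z\le y$. This proves (a) and (b).

The solution of (1.1) is the fixed point of $S$. Its blocks are $x^*_{[j]}=c_js_j$, where

$$c_0=1,\qquad c_j=\gamma(c_{j-1}-\theta)_+\ge\gamma^j-j\theta.$$

For $k\ge1$, define $S^{(k)}$ by deleting the second term of (5.1) for all $j\ge k$. This mapping depends only on $s_0,\dots,s_{k-1}$. Run the algorithm, answering its $k$th query $y^k$ with $y^k-S^{(k)}(y^k)$, and call its output $y^{N+1}$. Then $y^k$ is independent of $s_j$ for $j\ge k-1$.

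For such $j$, and conditionally on $y^k$, the quantity $s_j^T\hat y^k_{[j]}/\nu$ is a sum of $\nu/2$ independent centred terms bounded by $2/\nu$. By Hoeffding's inequality, it exceeds $\theta$ with probability at most $e^{-\nu\theta^2/4}$. So, with probability at least $1-\delta$,

$$s_j^T\hat y^k_{[j]}/\nu\le\theta\qquad(1\le k\le N+1,\ \ k-1\le j\le N).$$

On this event $S^{(k)}(y^k)=S(y^k)$ for every query, so the simulated run is the true run. Furthermore,

$$\|y^{N+1}-x^*\|_\infty\ge\|\hat y^{N+1}-x^*\|_\infty\ge\frac{s_N^T(x^*-\hat y^{N+1})_{[N]}}{\nu}\ge c_N-\theta\ge\gamma^N-\delta.$$

By averaging, the probability bound holds for some fixed choice of the signs. □

The next theorem interpolates between Theorem 4.2 and Theorem 5.2(b).

**THEOREM 5.3.** *Let $F$ be a continuous M-function. Suppose that a Z-matrix $B$, a vector $w>0$ and numbers $a\ge2\mu>0$ are known such that, for $y\ge z$ in $K$ and $t\ge0$,*

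$$F(y)-F(z)\ge B(y-z),\qquad Bw\ge-aw,\qquad F(z+tw)\ge F(z)+\mu tw.$$

*Then (1.1) has a unique solution. Given $y\in K$, $r\ge\|y-x^*\|_w$ and $0<\varepsilon\le1/2$, a point within $\varepsilon r$ of $x^*$ in the norm $\|\cdot\|_w$ can be found with*

$$O\Bigl(\frac a\mu\log\frac a\mu\log\frac1\varepsilon\Bigr)$$

*evaluations of $F$. An algorithm that does this in every dimension, with probability at least $1/2$, needs at least $(a/2\mu)\ln(1/\varepsilon)$ evaluations in the worst case.*

PROOF. A solution $x^*$ exists by Lemma 1.5. The mapping $x\mapsto F(x)+2a(x-y)$ is off-diagonally antitone and satisfies (1.2) with the matrix $B+2aI$. We have $(B+2aI)w>0$. Let $Y$ be the solution of its complementarity problem, and put $\eta=\mu/(2a+\mu)$. We claim that

$$t:=\|Y-x^*\|_w\le(1-\eta)\|y-x^*\|_w. \tag{5.2}$$

Let $t>0$. If $Y_i=x_i^*+tw_i$ for some $i$, then $F_i(Y)\ge F_i(x^*+tw)\ge\mu tw_i$ and $Y_i>\phi_i$. Hence

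$$0=F_i(Y)+2a(Y_i-y_i)\ge\bigl((\mu+2a)t-2a\|y-x^*\|_w\bigr)w_i.$$

Otherwise $x_i^*=Y_i+tw_i$ for some $i$. Then

$$0=F_i(x^*)\ge F_i(Y+tw)\ge\mu tw_i-2a(Y_i-y_i)\ge\bigl((\mu+2a)t-2a\|y-x^*\|_w\bigr)w_i.$$

This proves (5.2). If $y$ itself solves (1.1), then $Y=y$, so (5.2) also gives uniqueness.

The point $Y$ lies between $\max(\phi,y-2rw)$ and $y+2rw$. By Theorem 4.2(a), $\lceil\log_2(4/\eta)\rceil$ steps of BA give a point of $K$ within $\eta r/2$ of $Y$. That point is within $(1-\eta/2)r$ of $x^*$. Repeating this $\lceil(2/\eta)\ln(1/\varepsilon)\rceil$ times proves the upper bound.

For the lower bound, take the family of Theorem 5.2(b) with $\gamma=1-\mu/a$, and multiply $F$ by $a$. The hypotheses hold with $B=a(I-2P)$, $w=\mathbf 1$, $y=0$ and $r=1$. Since $\delta$ is arbitrary, success with $N$ evaluations requires $\gamma^N\le\varepsilon$. Finally, $-\ln\gamma\le2\mu/a$. □

## 6. Total work

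We return to algorithm BA and account for its linear problems. The vector $w$ is now part of the input. Let $z$ be the number of nonzero entries of $\dot A$, let $\Delta$ be its diagonal part, and put

$$\sigma=\min_i\frac{(\dot Aw)_i}{(\Delta w)_i}\in(0,1],\qquad\ell=1+\ln\frac1\sigma.$$

For the choice $w=\dot A^{-1}\Delta\mathbf 1$, we have $1/\sigma=\|\dot A^{-1}\Delta\|_\infty$. We count real arithmetic operations, comparisons and elementary function values at unit cost.

After scaling the unknowns we may assume that $w=\mathbf 1$. Then $Q=I-\Delta^{-1}\dot A$ satisfies $Q\ge0$ and $Q\mathbf 1\le(1-\sigma)\mathbf 1$.

We solve (2.2) by smoothing and Newton continuation. Smoothing of complementarity problems by convolution is due to Chen and Mangasarian [4]. The use of exponentials to keep derivatives stable on a max-norm ball is familiar from matrix scaling [7].

**LEMMA 6.1.** *Let $r>0$, $0\le d\le r\mathbf 1$ and $0<\zeta\le1/2$. A vector within $\zeta r$ of $Z_{\dot A}(b,d)$ in the max-norm can be computed by solving $O(\ell\log(\ell/\zeta))$ linear systems. Their matrices have the form $I-\Theta Q$, where $\Theta$ is diagonal and $0\le\Theta\le I$. Each system needs only a relative Euclidean residual of $\sigma/(5\sqrt n)$, and $O(z)$ further operations.*

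PROOF. By homogeneity we take $r=1$. With $c=\Delta^{-1}b$, equation (2.2) reads $p=f(Qp)$, where $f$ acts componentwise by $f_i(t)=\min(d_i,(t+c_i)_+)$.

We first derive two scalar estimates, suppressing the index $i$. Put $g=1-f'$ and $h=1-(1-\sigma)f'$. Almost everywhere, $0\le g\le h$ and $\sigma\le h\le1$. For $\tau>0$ and a bounded function $u$, write

$$u_\tau(t)=\frac1{2\tau}\int_{\mathbb R}u(t+s)e^{-|s|/\tau}\,ds.$$

In particular,

$$f_\tau(t)=f(t)+\frac\tau2\bigl(e^{-|t+c|/\tau}-e^{-|t+c-d|/\tau}\bigr). \tag{6.1}$$

For $u\ge0$, shifting the kernel gives

$$e^{-|s|/\tau}u_\tau(t)\le u_\tau(t+s)\le e^{|s|/\tau}u_\tau(t). \tag{6.2}$$

Since $f_\tau'=1-g_\tau$, it follows that for $|s|\le0.3\tau$,

$$|f_\tau(t+s)-f_\tau(t)-sf_\tau'(t)|\le(e^{0.3}-1.3)\,\tau g_\tau(t)\le\tau h_\tau(t)/20. \tag{6.3}$$

Next let $\beta=1/(20\ell)$ and $\hat\tau=\tau/(1+\beta)$. Integration by parts gives

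$$f_\tau(t)=f(t)-\frac12\int_{\mathbb R}\operatorname{sgn}(s)\,g(t+s)e^{-|s|/\tau}\,ds.$$

Use $g\le h$, $1-e^{-\beta|s|}\le\beta|s|$ and $|s|\le\ln(1/\sigma)+(|s|-\ln(1/\sigma))_+$. We obtain

$$\begin{aligned}|f_\tau(t)-f_{\hat\tau}(t)|&\le\tau h_\tau(t)-\hat\tau h_{\hat\tau}(t)\le\frac{\beta\tau}2\int_{\mathbb R}|s|\,h(t+\tau s)e^{-|s|}\,ds\\&\le\beta\tau\bigl(h_\tau(t)\ln(1/\sigma)+\sigma\bigr)\le\tau h_\tau(t)/20.\end{aligned} \tag{6.4}$$

Now put $y^0=0$ and $\tau_j=5(1+\beta)^{-j}$. At step $j$, let

$$E^j=y^j-f_{\tau_j}(Qy^j),\qquad\Theta_j=\operatorname{diag}f'_{\tau_j}(Qy^j).$$

Solve $(I-\Theta_jQ)v^j=-E^j$ to the stated accuracy, and set $y^{j+1}=y^j+v^j$. We claim that

$$|E^j|\le\tfrac14\tau_jh_{\tau_j}(Qy^j). \tag{6.5}$$

For $j=0$ we have $|E^0|\le\mathbf 1$ and $f'_{\tau_0}\le1/10$. So $h_{\tau_0}\ge9/10$, and (6.5) holds.

Assume (6.5), and write $\tau=\tau_j$ and $\kappa=h_\tau(Qy^j)$. Since $\|E^j\|_2\le\sqrt n\,\tau/4$, the residual of the linear system is bounded componentwise by $(\sigma\tau/20)\mathbf 1\le\tau\kappa/20$. Hence $|(I-\Theta_jQ)v^j|\le0.3\tau\kappa$. The matrix $I-\Theta_jQ$ has a nonnegative inverse, and $(I-\Theta_jQ)\mathbf 1\ge\kappa$. Therefore

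$$\|Qv^j\|_\infty\le\|v^j\|_\infty\le0.3\tau. \tag{6.6}$$

By (6.3) and (6.2),

$$|y^{j+1}-f_\tau(Qy^{j+1})|\le0.1\,\tau\kappa\le0.135\,\tau h_\tau(Qy^{j+1}).$$

Then (6.4) gives

$$|E^{j+1}|\le0.185\,\tau h_\tau(Qy^{j+1})\le\frac{0.185}{0.95}\,\tau_{j+1}h_{\tau_{j+1}}(Qy^{j+1}).$$

This proves (6.5) for $j+1$.

By (6.6), the sequence $y^j$ converges. By (6.1) and (6.5), its limit solves $p=f(Qp)$. Summing (6.6) yields

$$\|y^j-Z_{\dot A}(b,d)\|_\infty\le0.3\,\tau_j(1+20\ell)\le32\,\ell\,(1+\beta)^{-j},$$

and the lemma follows. □

For the linear systems we use the following form of a result of Ahmadinejad, Jambulapati, Saberi and Sidford.

**LEMMA 6.2** [1, Theorems 2 and 5]. *Let $M=I-C$ have at most $z$ nonzero entries, where $C\ge0$ has spectral radius less than one. Let $\Lambda\ge\max(\|M^{-1}\|_1,\|M^{-1}\|_\infty)$ and $0<\xi\le1/2$ be given. There is a randomized algorithm which, given $b$, runs in time $z^{1+o(1)}\log^{O(1)}(n\Lambda/\xi)$ and, with probability at least $1/2$, returns $v$ such that $\|Mv-b\|_2\le\xi\|b\|_2$.*

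**THEOREM 6.3.** *Let $F$ be a continuous M-function satisfying (1.2). Suppose that $\dot A$, $w$ and a box $\phi\le\underline x^0\le x^*\le\overline x^0$ are given, and let $0<\varepsilon<1$. Then one can compute $\underline x\le x^*\le\overline x$ with*

$$\|\overline x-\underline x\|_w\le\varepsilon\|\overline x^0-\underline x^0\|_w,$$

*using $N=\lceil\log_2(1/\varepsilon)\rceil+1$ evaluations of $F$ and an expected number*

$$z^{1+o(1)}\log^{O(1)}\frac{2n}{\sigma\varepsilon}$$

*of other operations. The output is always correct.*

PROOF. We may assume that $d^0\ne0$. Put $\zeta=1/(8N)$ and $r_k=2^{-k}(1+4\zeta)^k\|d^0\|_\infty$. Suppose that the $k$th box lies in $K$, contains $x^*$ and has $d^k\le r_k\mathbf 1$.

Use Lemma 6.1 to compute $\tilde p$ and $\tilde q$ within $\zeta r_k$ of $p^k$ and $q^k$. In the update of BA, replace $p^k$ and $q^k$ by

$$\min(d^k,\tilde p+\zeta r_k\mathbf 1)\qquad\text{and}\qquad\min(d^k,\tilde q+\zeta r_k\mathbf 1).$$

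These vectors dominate $p^k$ and $q^k$, and exceed them by at most $2\zeta r_k\mathbf 1$. The new box lies in the old one and contains $x^*$, by Lemma 3.2. By Lemma 4.1, $d^{k+1}\le r_{k+1}\mathbf 1$. Since $(1+4\zeta)^N\le e^{1/2}<2$, we have $r_N\le\varepsilon\|d^0\|_\infty$.

There are $O(N\ell\log(N\ell))$ linear systems in all. Each matrix $M=I-\Theta Q$ has at most $z$ nonzero entries and satisfies $\|M^{-1}\|_\infty\le1/\sigma$ and $\|M^{-1}\|_1\le n/\sigma$. Apply Lemma 6.2 with $\Lambda=n/\sigma$ and $\xi=\sigma/(5\sqrt n)$. Check the residual, and repeat the call if it is too large. The expected number of calls for each system is at most two. □
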